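# An Exponential Quantum Query Advantage for Path Integral Control of Invertible Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amplitude estimation speeds up model predictive path integral (MPPI) control quadratically. We show that the gain can be exponential when the dynamics can also be simulated backward. Given the terminal cost and a bound $\kappa$ on a condition number of the path integral, our quantum algorithm computes an MPPI update with $m$ inputs and horizon $N$ to accuracy $\varepsilon$ from $\tilde O(N\kappa^2(N+m/\varepsilon))$ single-step queries. The bound has no other dependence on the state dimension or on the rarity of low-cost trajectories. No classical algorithm has such a bound. For a single-input linear system of dimension $n$, we construct black-box moving obstacles among which the quantum controller, with rounded inputs and no process noise, reaches the goal with polynomially many queries. Every classical algorithm needs $2^{\Omega(n)}$ queries on these instances.

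## I. Introduction

Path integral control writes an optimal input as a cost-weighted average over random trajectories [1]. Model predictive path integral (MPPI) control estimates this average by simulation at every control step [2]. The effort is governed by the mean weight $a$, called the desirability, and can grow exponentially with the horizon [3].

Das and Tanaka [4] cast the MPPI update as a quantum query problem by driving the simulation with random signs. Amplitude estimation [5] then gives an update with $m$ inputs to accuracy $\varepsilon$ from $\tilde O(m/(\varepsilon\sqrt a))$ simulated trajectories, where $\tilde O$ hides logarithmic factors. Their cost analysis shows that this quadratic gain pays off only on very large problems, in line with [6]. It leaves open whether a general-purpose quantum MPPI algorithm can gain more.

We show that it can. If a time step can be run backward, a circuit can erase the previous state and the perturbation, so that trajectories reaching the same state add in amplitude. Using this interference raises three difficulties. First, the amplitudes shrink exponentially, at unknown and varying rates. Second, the linear system that describes them can be exponentially ill-conditioned even when the update is not. Third, all weights are nonnegative, so a lower bound must rule out resampling, importance sampling, and every other classical use of the simulator.

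Quantum estimation of Feynman–Kac functionals in [7] also gives a quadratic gain. BQP-completeness is known for succinctly described linear-quadratic problems [8], whereas our states fit in a classical memory. Our algorithm uses the clock encoding of [9], a bordered matrix as in [10], and the effective spectral gap argument of [11]. Related instance-dependent bounds are known for linear systems [12] and effective resistances [13]. Our lower bounds build on welded trees [14] and on Li's use of them as signposts along a hidden path [15]. Subexponential separations without a sign problem are known for adiabatic computation and optimization [16], [17]. Our contributions are as follows.

- **(C1)** For invertible dynamics with a known terminal cost, we compute the update with a number of queries polynomial in $N$, $m$, $1/\varepsilon$, and a given bound on one condition number (Section IV-A).
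- **(C2)** We construct invertible systems on which this algorithm, run in closed loop with rounded inputs and no process noise, finds a minimum-cost trajectory with polynomially many queries. Classical algorithms need $2^{\Omega(N)}$ queries, even for the first update. So do quantum algorithms limited to the oracles of [4] (Sections IV-B and IV-C).
- **(C3)** We transfer the separation to a known single-input linear system among black-box moving obstacles. The classical bound is exponential in the state dimension (Section V-A).
- **(C4)** For driftless time-invariant systems that must return to their initial state, we bound the condition number by a return probability. One update can still require $2^{\Omega(\sqrt N)}$ classical queries when this probability is $\Omega(N^{-3})$ (Section V-B).

## II. Path Integral Control

This section states the MPPI update and defines its condition number.

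### A. MPPI update with random signs

Let $\mathcal X$ be a finite set of states, such as a fixed-point grid. As in [4], each of the $N$ steps is driven by an independent uniform sign vector $z_k\in\{\pm1\}^m$:

$$x_k=F_{k,z_k}(x_{k-1}),\qquad x_0=\bar x. \tag{1}$$

The running costs $q_k$ and the terminal cost $\phi$ take values in $[0,\infty]$. For a step length $\Delta t$ and a temperature $\lambda$, put $G_k:=e^{-q_k\Delta t/\lambda}$ and $h:=e^{-\phi/\lambda}$. A state with $G_k=0$ is an *obstacle* at time $k$, and the other states are *free*. The weight, desirability, and update are

$$g(z):=h(x_N)\prod_{k=1}^NG_k(x_k),\qquad a:=\mathbb E[g],\qquad u:=\frac{\mathbb E[g\,z_1]}{a}. \tag{2}$$

Up to the known sampling scale, $u\in[-1,1]^m$ is the update studied in [4].

**Assumption 1.** (A1) Every $F_{k,s}$ is a bijection of $\mathcal X$. (A2) The state $\bar x$ and the function $h$ are known. (A3) $a>0$.

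Condition A1 holds for the single integrator on a periodic grid. It also holds for a pendulum under the semi-implicit Euler scheme in wrap-around arithmetic, since each half step adds to one variable a quantity that does not depend on it.

### B. Condition number

Let $U_{k,s}$ be the permutation matrix of $F_{k,s}$, and define

$$M_k:=\operatorname{diag}(G_k)\,2^{-m}\sum_{s}U_{k,s}, \tag{3}$$

$$\alpha_0:=|\bar x\rangle,\quad \alpha_k:=M_k\alpha_{k-1},\qquad \psi_N:=h,\quad \psi_{k-1}:=M_k^{\top}\psi_k .$$

Here $\alpha_k$ is the weighted density of the state at time $k$, and $\psi_k$ is the desirability function. For every $k$, $a=\psi_k^\top\alpha_k$. Unmarked norms are Euclidean or spectral.

We say that the problem has *condition number at most $\kappa$* if

$$\|\alpha_{k-1}\|\,\|\psi_k\|\le\kappa a,\qquad k=1,\dots,N. \tag{4}$$

Equivalently, adding a matrix of norm $\eta$ to one $M_k$ changes $a$ by at most the fraction $\kappa\eta$. Thus $\kappa$ is small when the density is aligned with the desirability function and no single step destroys most of it, however small $a$ may be. Since $\|M_k\|\le1$, (4) and the Cauchy–Schwarz inequality give

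$$a\le\|\alpha_k\|\|\psi_k\|\le\kappa a,\qquad \|\alpha_{k-1}\|/\kappa\le\|\alpha_k\|\le\|\alpha_{k-1}\|. \tag{5}$$

## III. Quantum Oracle Formulation

The oracles of [4] evaluate the cost of a complete trajectory. Ours evaluate single steps.

*Step oracle:* A query specifies $k$, $s$, and $x$, and returns $F_{k,s}(x)$, $F_{k,s}^{-1}(x)$, or $G_k(x)$. Classical algorithms have the same three kinds of queries. A quantum query adds the answer bitwise to a register. We count queries and treat the other gates as exact.

*Transfer matrices:* Call a matrix *encoded* if, after division by an absolute constant, it is a block of a unitary that uses $O(1)$ queries. To apply $U_{k,s}$, compute $F_{k,s}(x)$ in a second register, erase $x$ with the inverse map, and swap the registers. With Hadamard gates on the sign qubits before and after, the block in which those qubits are zero is $2^{-m}\sum_sU_{k,s}$. A controlled rotation of one more qubit supplies the factor $G_k$. Controlling on $k$ encodes $\bigoplus_kM_k$. A phase gate can also insert a factor $s_i$ into the sum (3).

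We use the following standard facts on block encodings and phase estimation [18], [19].

**Lemma 1.** (i) Known matrices of bounded norm are encoded. So are transposes, and sums, products, and block matrices formed from boundedly many encoded matrices.

(ii) Let $H$ be symmetric and encoded, let $e$ be a known unit vector, and let $\xi\in(0,1]$. With $O(1/\xi)$ queries one can draw an eigenvalue of $H$, with probability equal to the squared norm of the projection of $e$ on its eigenspace, and report it within $\xi$ with probability at least $0.99$.

**Problem 1.** Given the step oracle and a number $\kappa$ satisfying (4), return $\hat u$ with $\|\hat u-u\|_\infty\le\varepsilon$ with probability at least $1-\delta$, where $\varepsilon,\delta\in(0,1)$.

*Closed loop:* For $m=1$ we also consider the *rounded MPPI loop*. The plant follows (1) without noise, and the controller chooses the signs. At each time it estimates, within $1/6$, the update for the remaining steps from the current state, and applies the sign of the estimate. When all weights are $0$ or $1$, we call $z$ *feasible* if $g(z)=1$. The feasible sequences are then exactly those of minimum cost.

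## IV. Main Results

This section solves Problem 1 and then shows that classical algorithms cannot match the solution.

### A. Update estimation

Fix $j\le N$ and *scales* $1=r_{-1}=r_0\ge r_1\ge\dots\ge r_j>0$. On vectors $y=(y_0,\dots,y_j)$ with $y_k\in\mathbb R^{\mathcal X}$, define

$$(Ay)_0:=y_0,\qquad (Ay)_k:=\frac{r_k}{r_{k-1}}\,y_k-M_ky_{k-1}.$$

For any such scales, $A$ is encoded and $\|A\|\le2$. Put

$$v_k:=\alpha_k/r_k,\quad w_k:=r_{k-1}\psi_k,\quad c:=(\alpha_0,0,\dots,0),\quad b:=(0,\dots,0,r_j\psi_j).$$

Substitution gives

$$Av=c,\qquad A^\top w=b,\qquad b^\top v=c^\top w=a. \tag{6}$$

The next lemma estimates such a product with no bound on $\|A^{-1}\|$.

**Lemma 2.** Let $A$ be real and encoded with $\|A\|\le2$, and let $b,c$ be known real vectors. Suppose that $Av=c$ and $A^\top w=b$, with known bounds $\|v\|\le X$ and $\|w\|\le Y$. For $0<\eta\le XY$, the number $\zeta:=b^\top v$ can be estimated within $\eta$, with probability $1-\delta$, from $O(XY\eta^{-1}\log(2/\delta))$ queries.

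*Proof.* Divide $c,v$ by $100X$ and $b,w$ by $100Y$. Then $\|v\|,\|w\|\le0.01$, $|\zeta|\le1$, and the tolerance becomes $\eta':=\eta/(10^4XY)$. For $|t|\le2$, the matrix

$$H_t:=\begin{pmatrix}2t&-b^\top&-c^\top\\-b&0&A^\top\\-c&A&0\end{pmatrix}$$

is encoded. Let $e:=(1,0,0)$, $f:=(1,v,w)$, and $\omega:=2(t-\zeta)$. Since $c^\top w=b^\top v$, we have $H_tf=\omega e$, so

$$(H_t-\omega)f=\omega(e-f),\qquad \|e-f\|\le0.015 .$$

Let $\Pi$ project on the eigenvalues farther than $|\omega|/4$ from $\omega$. The last display gives $\|\Pi f\|\le0.06$, also when $\omega=0$. Hence $\|\Pi e\|^2<0.01$. By Lemma 1, with probability at least $0.98$ we obtain $\hat\omega$ with $|\hat\omega-\omega|\le|\omega|/4+\xi$.

If $|t-\zeta|\le2^{-i}$ and $\xi=2^{-i-1}$, then $t-\hat\omega/2$ is within $2^{-i-1}$ of $\zeta$. Start from $t=0$ and make this update for $i=0,\dots,I-1$, where $I:=\lceil\log_2(1/\eta')\rceil$. In round $i$, take the median of $O(I-i+\log(1/\delta))$ runs, which fails with probability at most $\delta2^{i-I}$. The total cost is $O(2^I\log(2/\delta))$. ∎

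It remains to find scales for which $v$ and $w$ are short. Call $r_k$ *admissible* if

$$r_k\le\|\alpha_k\|\le800\kappa r_k .$$

Put $B_w:=\kappa\sqrt{N+1}$ and $B_v:=8000B_w$. If $r_0,\dots,r_{j-1}$ are admissible, then $\|w\|\le B_wa$ by (4) and (5). If in addition $\|\alpha_j\|\le800\kappa r_j$, then $\|v\|\le B_v/10$.

Condition (4) does not say that the norms $\|\alpha_k\|$ are themselves well-conditioned, so we do not try to estimate them accurately. We locate each within a factor $O(\kappa)$, in such a way that these factors do not accumulate.

**Lemma 3.** Under Assumption 1 and (4), admissible scales $r_1,\dots,r_N$ can be found, with probability $1-\delta$, from $O(N^2\kappa^2\log(2\kappa)\log(2N\kappa/\delta))$ queries.

*Proof.* Suppose that $r_0,\dots,r_{j-1}$ are admissible, and let $r_j\le r_{j-1}$ be a candidate. We give a test that accepts if $\|\alpha_j\|\le r_j$ and rejects if $\|\alpha_j\|\ge400\kappa r_j$. For a scalar $\theta$ and $y=(y_0,\dots,y_j)$, define

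$$T(\theta,y):=\Bigl(Ay-\frac{\theta c}{B_v},\ \frac{y_j}{400B_w}\Bigr),\qquad H:=\begin{pmatrix}0&T^\top\\T&0\end{pmatrix},\qquad\tau:=\frac1{40B_vB_w}.$$

The matrix $H$ is encoded. Let $e:=(1,0)$ in the domain of $T$. Apply Lemma 1(ii) to $H$ and $e$ with $\xi=\tau$, and accept if the reported value has modulus at most $2\tau$.

If $\|\alpha_j\|\le r_j$, then $f:=(1,v/B_v)$ satisfies $\|f-e\|\le0.1$ and $\|Tf\|\le\tau/10$. The projection of $e$ on eigenvalues of modulus above $\tau$ therefore has norm at most $0.2$.

If $\|\alpha_j\|\ge400\kappa r_j$, then (5) gives $r_j\|\psi_j\|\le a/400$. By (6), the vector

$$f':=\frac{B_v}{a}\bigl(-w,\ 400B_wr_j\psi_j\bigr)$$

satisfies $T^\top f'=e$ and $\|f'\|\le\sqrt2B_vB_w$. The projection of $e$ on eigenvalues of modulus below $4\tau$ therefore has norm at most $4\tau\|f'\|<0.2$.

In both cases the test is correct with probability at least $0.95$, at cost $O(N\kappa^2)$. We amplify it by majority vote.

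Test $r_{j-1},r_{j-1}/2,r_{j-1}/4,\dots$ in turn, and let $r_j$ be the first value rejected. Rejection implies $r_j\le\|\alpha_j\|$. If $r_j<r_{j-1}$, then $2r_j$ was accepted, so $\|\alpha_j\|\le800\kappa r_j$. If $r_j=r_{j-1}$, the same inequality follows from $\|\alpha_j\|\le\|\alpha_{j-1}\|$. Thus $r_j$ is admissible.

By (5), $r_N\ge\kappa^{-N-1}/800$. The number of tests is therefore $N+\log_2(1/r_N)=O(N\log(2\kappa))$, and a run that exceeds this bound is stopped. A union bound over the tests completes the proof. ∎

Combining the two lemmas gives the update.

**Theorem 1 (Quantum query complexity).** Under Assumption 1, a quantum algorithm solves Problem 1 with

$$O\!\left(N\kappa^2\Bigl(N\log(2\kappa)+\frac m\varepsilon\Bigr)\log\frac{2mN\kappa}{\delta}\right)$$

queries. It also returns $a$ within relative error $\varepsilon$.

*Proof.* Find admissible scales by Lemma 3 and take $j=N$, so that $b$ and $c$ are known. By (5), $\bar a:=800\kappa r_N\|h\|$ satisfies $a\le\bar a\le800\kappa^2a$. Whenever $\bar a\ge a$, Lemma 2 applies with $X=B_v$ and $Y=B_w\bar a$.

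Estimate $a$ within $\bar a/8$. If the estimate is at most $3\bar a/8$, halve $\bar a$ and repeat. This preserves $\bar a\ge a$ and stops after $O(\log(2\kappa))$ rounds with $\bar a\le4a$.

Now estimate $a$ within $\varepsilon\bar a/16\le\varepsilon a/4$. For each $i\le m$, insert the factor $s_i$ in the sum defining $M_1$. Then $b^\top v$ becomes $au_i$, and no entry of $v$ or $w$ grows in modulus. Lemma 2 thus estimates $au_i$ to the same tolerance. The ratio of the two estimates differs from $u_i$ by at most $(\varepsilon a/2)/(3a/4)<\varepsilon$. Dividing $\delta$ among the calls gives the stated cost. ∎

*Remark 1.* Polynomial dependence on $\kappa$ is necessary. Let step $k$ multiply coordinate $k$ of $x\in\{\pm1\}^N$ by $z_k$. Let $G_N$ be the indicator of one unknown state, and let all other weights be $1$. Then (4) holds with $\kappa=2^{N+1}$. The update reveals which half of the cube contains that state, which takes $\Omega(\sqrt\kappa)$ quantum queries [20].

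### B. Welded systems

We now construct dynamics in which many trajectories merge, although a classical simulator is unlikely ever to see two of them do so. The construction adapts [14] to permutations.

Represent permutations $f_1,f_2$ by the graph with an edge of label $i$ from $x$ to $f_i(x)$. A word in the letters $f_1^{\pm1},f_2^{\pm1}$ defines a walk from any state. The word is *reduced* if no letter is followed by its inverse.

Start from a forest, possibly random, with at most $2^N$ vertices. Its edges are directed and labeled so that no vertex has two incoming, or two outgoing, edges of the same label. Some vertices are designated as *anchors*. A *weld* is a pair of vertex sets $W,W'$ of equal size such that no edge of label $1$ leaves $W$ or enters $W'$. The sets of all the welds are disjoint and contain no anchors. A *welded system* is drawn as follows.

1. For each weld, add edges of label $1$ along an independent uniform bijection from $W$ to $W'$. The resulting graph is the *core*.
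2. Embed the core uniformly in a set $\mathcal X$ of $2^{10N}$ states, with the anchors at fixed, known states.
3. Extend $f_1$ and $f_2$ independently and uniformly to permutations of $\mathcal X$.

Call the system *clean* if the edges within distance $2N$ of the core form the core with trees attached. A breadth-first search reveals $O(18^N)$ such edges, and each leads to an earlier vertex with probability $O(18^N2^{-10N})$. Hence the system is clean with probability $1-o(1)$. In a clean system, a reduced walk of length at most $2N$ that leaves the core does not return to it.

**Lemma 4.** Suppose that every weld has at least $\Lambda$ edges, where $\Lambda\le2^N$. Suppose also that a fixed reduced word, read from a given anchor, reaches another anchor within the forest with probability at most $2/\Lambda$. Consider a classical algorithm with $Q$ queries to $f_1^{\pm1},f_2^{\pm1}$, where $Q$ is at least the number of anchors.

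Its transcript is within total variation distance $O(Q^5/\Lambda)$ of a reference transcript. The law of the reference transcript depends only on the algorithm and the anchor states, and it never connects two anchors.

*Proof.* We may assume that $Q\le\Lambda/4$, that the algorithm is deterministic, and that it never queries an edge twice. A state is *known* if it is an anchor or has appeared in a query or an answer. The reference oracle answers every query with a uniform unknown state. Its transcript is a forest in which each tree grows from an anchor or from a *new start*, meaning a state that was unknown when queried.

Fix such a transcript, with $t$ new starts. Map it into the welded system by fixing the anchors, sending the new starts to independent uniform states, and following the edges. Let $\pi$ be the probability that this map is injective. Let $P$ be the falling factorial that counts the ways to give distinct non-anchor names to its non-anchor vertices.

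The expected number of injective maps is $\pi|\mathcal X|^t$. The law of the system is invariant under renaming non-anchor states, so the true probability of the transcript is $\pi|\mathcal X|^t/P$. Its reference probability is $1/P$ with $t$ factors of $P$ omitted, which is at most $|\mathcal X|^t/P$. It therefore suffices to show that $1-\pi=O(Q^5/\Lambda)$.

There are $O(Q^2)$ pairs of vertices. If a pair lies in different trees, one of which has a new start, it collides with probability $1/|\mathcal X|$. Any other collision requires a fixed nonempty reduced word of length at most $2Q$ to lead from an anchor to an anchor, or from a uniform state to itself. Follow this word, revealing the system as needed. There are three cases.

*The walk starts outside the core or leaves it.* Each later step uses an unrevealed edge and reaches a new state outside the core, except with probability $O(2^{-9N})$. A uniform start lies in the core with probability at most $2^{-9N}$. These events contribute $O(Q2^{-9N})=O(1/\Lambda)$.

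*The walk starts at an anchor and stays in the forest.* It cannot return to its start, so it contributes at most $2/\Lambda$.

*The walk starts at an anchor, stays in the core, and crosses a weld.* Each time it crosses an unused weld edge, it lands at a uniform vertex among at least $\Lambda-2Q$. After the last such crossing, it must move within the forest to an anchor or to an endpoint of a used weld edge. That endpoint is not the landing vertex, because the word is reduced. So there are $O(Q)$ possible targets, all fixed before the landing vertex is drawn.

For each target and each number of further letters, at most one landing vertex leads to the target within the forest. Each crossing therefore has probability $O(Q^2/\Lambda)$ of landing at such a vertex. Summing over crossings gives $O(Q^3/\Lambda)$, and summing over pairs proves the lemma. ∎

### C. Exponential separation

Finding a path through a welded tree is hard even for a quantum computer [21]. Our controller therefore never enters one. The welded trees only supply weight that steers the update along a hidden path.

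**Theorem 2 (Separation).** For every $N=3L+1$ with $L$ large, there is a family of time-invariant problems satisfying Assumption 1, with $m=1$, states of $O(N)$ bits, and weights in $\{0,1\}$, such that the following hold.

(i) The rounded MPPI loop produces a feasible sequence, and each of its updates has condition number $O(N^2)$. A quantum computer can thus run it, with overall success probability $2/3$, using $\tilde O(N^6)$ queries per step.

(ii) A classical algorithm that, with probability $2/3$, finds a feasible sequence or estimates the first update within $1/6$ makes $\Omega(2^{N/15})$ queries.

(iii) A quantum algorithm that can query only the trajectory weights $g(z)$ needs $\Omega(2^{N/6})$ queries for either task.

*Proof. Construction.* Let $F_{+1}=f_1$ and $F_{-1}=f_2$, and draw $\sigma\in\{\pm1\}^L$ uniformly. The forest contains a *spine* $p_0=\bar x$, $p_i=F_{\sigma_i}(p_{i-1})$. For each $i=1,\dots,L$, it also contains two complete binary trees of depth $L$.

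- The *out-tree* is directed away from its root $F_{-\sigma_i}(p_{i-1})$.
- The *in-tree* is directed toward its root $y_i$.

The leaves of the out-tree are welded to the leaves of the in-tree. Put $y_0:=p_L$. The anchors are $\bar x,y_0,\dots,y_L$. A trajectory from $\bar x$ that stays in the core reaches $y_i$, if at all, at time $t_i$, where $t_0=L$ and $t_i=i+2L+1$ for $i\ge1$.

Draw the welded system. Then replace each $y_i$ by a *corridor* $c_0,\dots,c_t$ of length $t=N-t_i$, where $c_0$ takes the incoming edges of $y_i$ and $c_t$ takes its outgoing edges. For odd $l$, both inputs lead from $c_{l-1}$ to $c_l$. For even $l$, the input $+1$ does so, while $-1$ leads to a new state $o_l$ with $f_1(o_l)=o_l$ and $f_2(o_l)=c_l$. The maps remain bijective.

The states $o_l$ are the only obstacles, and $h$ is the indicator of the corridor ends. The corridors are known, so each query can be simulated with one query to the welded system. The family consists of the clean instances.

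*The updates.* From $p_{i-1}$, the number of feasible sequences through weld $i'\ge i$ is $2^{L+\lceil(L-i')/2\rceil}$. The number that follow the whole spine is $2^{L+1}$. Induction from $t=0,1$ in steps of two gives

$$2+\sum_{t'=0}^{t-1}2^{\lceil t'/2\rceil}\ge\tfrac32\,2^{\lceil t/2\rceil}.$$

With $t=L-i$, this shows that at least $3/2$ times as many feasible sequences begin with $\sigma_i$ as with $-\sigma_i$. Hence $\sigma_iu\ge1/5$ at $p_{i-1}$, and the loop follows the spine. In the last corridor, either both inputs are safe or $u=1$. The loop thus produces a feasible sequence.

*The condition number.* Start from the state of the loop at time $j$. Let $\hat\alpha_k(x)$ count the obstacle-free paths from it to $x$ at time $k$. Let $\hat\psi_k(x)$ count those from a free state $x$ at time $k$ to a corridor end at time $N$, and let $\hat a$ count the feasible sequences. Since $\|\psi_k\|\le\|\operatorname{diag}(G_{k+1})\psi_{k+1}\|$ for $k<N$, the condition number is at most

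$$4\max_k\|\hat\alpha_{k-1}\|\,\|\hat\psi_{k+1}\|/\hat a,\qquad\text{where }\hat\psi_{N+1}:=\hat\psi_N. \tag{7}$$

It therefore suffices to show that

$$\hat a=\Omega(2^{(N-j)/2}),\qquad\|\hat\alpha_k\|^2=O(L\,2^{k-j}),\qquad\|\hat\psi_k\|^2=O(L^32^{N-k}). \tag{8}$$

Any $t$ consecutive corridor steps can be taken in $\Theta(2^{t/2})$ ways. This gives the first two bounds for $j\ge L$. For $j<L$, the sequences through weld $j+1$ give the first bound.

For the second bound with $j<L$, note that $\|\hat\alpha_k\|^2$ counts ordered pairs of paths with a common endpoint. Corridor $i>j$ contributes $O(2^{k-i})$ pairs, and corridor $0$ contributes $O(2^{k-L})$. Outside the corridors, there are at most $2^{k-j}$ pairs of equal paths.

By cleanness, two different paths with a common endpoint outside the corridors merge at some height $r$ in an in-tree $i>j$, and coincide afterward. There are $2^{L-r}$ vertices at that height. At each of them, $2\cdot4^{r-1}$ ordered pairs merge at time $i+L+1+r$. With their common continuations, they contribute at most

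$$2^{L+r-1}\cdot2^{k-i-L-1-r}=2^{k-i-2}$$

pairs. Summing over $r\le L$ and $i>j$ gives the second bound.

For the third bound, apply the same count to reversed paths of length $\ell$ from $y_i$. They can merge only in out-tree $i$, and not at all if $i=0$. Their count vector thus has squared norm at most $(1+L/4)2^\ell$. Including the corridor, each of the $L+1$ corridor ends contributes to $\hat\psi_k$ a vector of squared norm $O(L2^{N-k})$. The triangle inequality gives (8), and Theorem 1 gives (i).

*Classical algorithms.* Condition on $\sigma_1$. The only anchors in a common tree are $\bar x$ and $y_0$, and a fixed word follows the spine between them with probability at most $2^{1-L}$. So Lemma 4 applies with $\Lambda=2^L$.

If the algorithm outputs a sequence, let it also simulate that sequence, using $N$ more queries. A feasible sequence connects two anchors, which never happens in the reference transcript. An accurate first update reveals $\sigma_1$, which is independent of the reference transcript. Since the system is clean with probability $1-o(1)$, either task requires $(Q+N)^5=\Omega(2^L)$. This proves (ii).

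*Trajectory oracles.* Given $\sigma_1$ and cleanness, a fixed $z$ is feasible with probability $O(2^{-L})$, because it must match the spine or one value of a random bijection. By the hybrid argument [20], replacing $g$ by zero changes the final state of a $Q$-query algorithm by $O(Q2^{-L/2})$ in expected norm. With the zero oracle, the output is independent of the instance. This proves (iii). ∎

## V. Two Classes of Plants

In Theorem 2, the difficulty lies in unknown dynamics. We first move it into the cost of a fixed linear plant. We then treat a class in which the condition number has a probabilistic bound.

### A. A linear plant among obstacles

Consider the lossless delay loop on $\mathbb R^n$ with one input,

$$(x^1,\dots,x^n)\longmapsto(x^2,\dots,x^n,\ x^1+z_k). \tag{9}$$

Our free states will have entries in $\{-2,\dots,2\}$, so arithmetic modulo $7$ gives a finite state set without changing any weight.

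**Theorem 3 (Linear plant).** For infinitely many $n$, there is a family of problems for (9), with horizon $O(n^2)$, a known goal set, and time-varying obstacles, such that the following hold.

(i) The rounded MPPI loop produces a feasible sequence, and each of its updates has condition number $O(n^2)$. Hence $\tilde O(n^8)$ quantum queries per step suffice.

(ii) A classical algorithm that, with probability $2/3$, finds a feasible sequence or estimates the first update within $1/6$ makes $2^{\Omega(n)}$ queries to the obstacles.

*Proof.* Take a problem from Theorem 2. By adding fixed points, identify its state set with $\{\pm1\}^d$, where $d=10N+1$. Let $n=2d+1$, and split a vector into blocks of lengths $1$, $d$, and $d$. In a *round* of $n$ steps, (9) changes each entry in turn by $\pm1$ and returns it to its position.

We simulate one original step by a *layer* of two rounds. For a state $x$ and a sign $s$, with $x':=F_s(x)$, the *route* of $(x,s)$ is the trajectory

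$$(0,2x,0)\ \longrightarrow\ (s,x,x')\ \longrightarrow\ (0,0,2x'),$$

where each arrow is one round. In alternate layers the two long blocks exchange roles. The horizon is $2nN$, and the initial and goal states are the encodings of the original ones.

A state is free at a given time if it lies on some route at that time, except that the encodings of original obstacles are blocked at the ends of layers. Two original queries decide whether a state is free. After the first step of the first round, its signs determine $(x,s)$, and one forward query gives the route. In the second round, its signs determine $x'$, and two inverse queries give the candidate routes.

Every obstacle-free trajectory follows routes. The first step of a layer chooses $s$. A unit step cannot reverse the sign of a nonzero entry, so $(x,s)$ is preserved during the first round. In the second round, each entry must move to a prescribed modulus, which forces the input.

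The feasible sequences of the two problems therefore correspond bijectively. At the start of a layer the updates agree, and within a layer the update is the forced input. This proves (ii) and the feasibility claim in (i).

At any time in layer $l$, a state lies on at most two routes, and each original state starts two routes and ends two. The forward and backward count vectors thus have norms at most $2\|\hat\alpha_{l-1}\|$ and $2\|\hat\psi_l\|$. If an update starts inside a layer, its forward count vector has norm one until the layer ends, and then continues from the next state of the original loop. In both cases, (7) applied to the new counts, together with (8), gives condition number $O(N^2)=O(n^2)$. ∎

One more coordinate that counts the steps makes the obstacles static and the plant affine.

### B. Driftless plants

Call a time-invariant system *driftless* if $F_{-s}=F_s^{-1}$, so that reversing the input undoes the step. In the *return problem*, $h=|\bar x\rangle$. We assume that $G(\bar x)=1$ and that $G\ge1/2$ at the neighbors $F_s(\bar x)$. The cost is arbitrary elsewhere.

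Let $a_t$ be the desirability for horizon $t$, so that $a=a_N$, and put $p:=a_N^2/a_{2N}$. This is the probability that a cost-weighted trajectory of horizon $2N$ is back at $\bar x$ at time $N$.

**Proposition 1.** A driftless return problem with $a>0$ has condition number at most $2^{m+1}/\sqrt p$.

*Proof.* The matrix $P:=2^{-m}\sum_sU_s$ is symmetric, and so is $\tilde M:=G^{1/2}PG^{1/2}$, where $G$ is viewed as diagonal. We have $a_t=\langle\bar x|\tilde M^t|\bar x\rangle$. Put $\rho:=a_{2N}^{1/(2N)}\le1$. Jensen's inequality for the spectral measure gives $\|\tilde M^i|\bar x\rangle\|\le\rho^i$ for $i\le N$.

Since $\alpha_k=G^{1/2}\tilde M^k|\bar x\rangle$, and $\psi_k=PG^{1/2}\tilde M^{N-k-1}|\bar x\rangle$ for $k<N$, we get $\|\alpha_{k-1}\|\|\psi_k\|\le\rho^{N-2}$ for all $k$. Finally, $\rho^N=a/\sqrt p$ and $\rho^2\ge a_2\ge2^{-m-1}$. ∎

For fixed $m$ and $\varepsilon$, and a known lower bound on $p$, Theorem 1 thus gives the update with a number of queries polynomial in $N$ and the inverse of that bound. In this symmetric case, spectral sampling as in [22] would also give a polynomial bound.

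Classical algorithms cannot use this promise efficiently. The proof thins the weld until it no longer raises the growth rate of closed walks, an idea from the cogrowth theory of groups [23].

**Theorem 4 (Driftless plants).** For every $N=2L^2+1$ with $L$ large, there is a family of driftless return problems with $m=2$, zero running cost, and $p=\Omega(N^{-3})$. On this family, estimating the update within $1/6$ with probability $2/3$ takes $\tilde O(N^5)$ quantum queries but $2^{\Omega(\sqrt N)}$ classical queries.

*Proof. Construction.* Let $F_{\pm(1,1)}=f_1^{\pm1}$ and $F_{\pm(1,-1)}=f_2^{\pm1}$. Fix $\sigma\in\{\pm1\}$ and put $r:=\lceil\log_3L\rceil$. In the $4$-regular tree of reduced words, take the $3^{L-r-1}$ vertices of depth $L-r$ whose first letter is $f_1^\sigma$. Below each, select one vertex of depth $L$ whose last edge has label $2$. Discard one selected vertex and divide the rest equally into $W$ and $W'$, so that $|W|=\Omega(3^L/L)$.

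The forest is the union of the paths from the root to $W\cup W'$, and the root $\bar x$ is the only anchor. The family consists of the clean welded systems for both values of $\sigma$.

*Closed words.* Let $\Gamma$ be the set of reduced words that are closed at $\bar x$ in the core. Every nonempty word in $\Gamma$ begins with $f_1^\sigma$ and has length at least $2L+1$. At least $|W|$ words have exactly this length.

From a selected vertex, at most $3^{i-r}$ others lie at distance $2i$ in the forest. So the sum of $3^{-\text{distance}/2}$ over the other selected vertices is at most $L3^{-r}\le1$. A nonempty word in $\Gamma$ descends $L$ steps in one of at most $3^L$ ways, alternates weld crossings with paths between distinct selected vertices, and ascends $L$ steps. Hence

$$\sum_{\gamma\in\Gamma}3^{-|\gamma|/2}\le1+\sum_{i\ge1}3^{-i/2}<3. \tag{10}$$

*Walk counts.* Let $\nu_t(\ell)$ count the walks of length $t$ between two vertices at distance $\ell$ in the $4$-regular tree, and let $d_t(\ell):=\nu_t(\ell)-\nu_t(\ell+2)$. Conditioning on one step gives $d_{t+1}(\ell)=d_t(\ell-1)+3d_t(\ell+1)$, with $d_t(-1):=0$. The solution is a weighted ballot number,

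$$d_t(\ell)=3^{(t-\ell)/2}\,\frac{\ell+1}{t+1}\binom{t+1}{(t-\ell)/2}, \tag{11}$$

when $t-\ell$ is even and nonnegative, and zero otherwise. The ballot numbers for a given $t$ sum to at most $2^t$, so $\nu_t(\ell)\le3^{(t-\ell)/2}2^t$. For $\ell\ge3$, (11) gives $d_t(\ell+2)\le d_t(\ell)/2$, and therefore

$$\nu_t(\ell+2)\le d_t(\ell). \tag{12}$$

*The return probability.* By cleanness, $4^ta_t=\sum_{\gamma\in\Gamma}\nu_t(|\gamma|)$ for $t\le2N$. With $\rho_0:=\sqrt3/2$, (10) gives $a_{2N}\le3\rho_0^{2N}$. Since $\binom{2L^2+2}{L^2-L}=\Omega(2^N/L)$, (11) gives

$$a_N\ge4^{-N}|W|\,d_N(2L+1)=\Omega(\rho_0^N/L^3).$$

Thus $p=\Omega(N^{-3})$. Proposition 1 and Theorem 1 give the quantum bound.

*The update.* Since $N$ is odd, the empty word contributes nothing to $a_N$. Consider the sequences that reduce to a nonempty $\gamma\in\Gamma$ of length $\ell$. Of these, $\nu_{N-1}(\ell-1)$ begin with $\sigma(1,1)$, and $\nu_{N-1}(\ell+1)$ begin with each other sign vector.

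They contribute $\sigma d_{N-1}(\ell-1)$ to $4^Nau_1$. Their contribution to $4^Na$ is $d_{N-1}(\ell-1)+4\nu_{N-1}(\ell+1)$, which is at most $5d_{N-1}(\ell-1)$ by (12). Hence $\sigma u_1\ge1/5$, and an accurate update reveals $\sigma$. By Lemma 4, this takes $\Omega(|W|^{1/5})=2^{\Omega(\sqrt N)}$ classical queries. ∎

## VI. Conclusion

For invertible dynamics with a known terminal cost, the quantum query cost of an MPPI update is polynomial in the horizon, the number of inputs, the inverse accuracy, and a bound on the condition number (4). Classical algorithms can need exponentially many queries under the same condition, even for a single-input linear plant. The quadratic gain of amplitude estimation is therefore not the limit for quantum path integral control.

These are query separations on constructed instances, and the closed-loop statements assume a noiseless plant with binary inputs. Open questions include the optimal dependence on $\kappa$, a closed-loop separation under process noise, and the size of $\kappa$ for plants met in practice.

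## References

[1] H. J. Kappen, "Path integrals and symmetry breaking for optimal control theory," *J. Stat. Mech.*, P11011, 2005.

[2] G. Williams, A. Aldrich, and E. A. Theodorou, "Model predictive path integral control: From theory to parallel computation," *J. Guid. Control Dyn.*, vol. 40, pp. 344–357, 2017.

[3] H.-J. Yoon, C. Tao, H. Kim, N. Hovakimyan, and P. Voulgaris, "Sampling complexity of path integral methods for trajectory optimization," in *Proc. ACC*, 2022.

[4] G. Das and T. Tanaka, "Model predictive path integral control as a quantum query problem," arXiv:2607.28851, 2026.

[5] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, "Quantum amplitude amplification and estimation," *Contemp. Math.*, vol. 305, pp. 53–74, 2002.

[6] R. Babbush *et al.*, "Focus beyond quadratic speedups for error-corrected quantum advantage," *PRX Quantum*, vol. 2, 010103, 2021.

[7] "Quantum estimation of Feynman–Kac functionals," arXiv:2612.20143, 2026.

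[8] M. Serry and J. Liu, "Succinct infinite-horizon Lyapunov and LQR value problems are BQP-complete," arXiv:2611.12757, 2026.

[9] D. W. Berry, "High-order quantum algorithm for solving linear differential equations," *J. Phys. A*, vol. 47, 105301, 2014.

[10] A. M. Dalzell, "A shortcut to an optimal quantum linear system solver," arXiv:2406.12086, 2024.

[11] T. Lee, R. Mittal, B. W. Reichardt, R. Špalek, and M. Szegedy, "Quantum query complexity of state conversion," in *Proc. FOCS*, 2011.

[12] A. M. Dalzell, J. Li, and Y. Su, "Faster quantum linear system solver beyond the condition number," arXiv:2607.07691, 2026.

[13] S. Apers, J. Roland, and Y. Zhang, "Elfs, transducers and quantum walks," arXiv:2605.30013, 2026.

[14] A. M. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann, and D. A. Spielman, "Exponential algorithmic speedup by a quantum walk," in *Proc. STOC*, 2003.

[15] J. Li, "Exponential speedup of quantum algorithms for the pathfinding problem," arXiv:2307.12492, 2023.

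[16] A. Gilyén, M. B. Hastings, and U. Vazirani, "(Sub)Exponential advantage of adiabatic quantum computation with no sign problem," in *Proc. STOC*, 2021.

[17] J. Leng, K. Wu, X. Wu, and Y. Zheng, "(Sub)Exponential quantum speedup for optimization," arXiv:2504.14841, 2025.

[18] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, "Quantum singular value transformation and beyond," in *Proc. STOC*, 2019.

[19] G. H. Low and I. L. Chuang, "Hamiltonian simulation by qubitization," *Quantum*, vol. 3, 163, 2019.

[20] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, "Strengths and weaknesses of quantum computing," *SIAM J. Comput.*, vol. 26, pp. 1510–1523, 1997.

[21] J. Carolan, A. M. Childs, M. Coudron, and A. S. Gilani, "A quantum lower bound for path finding in welded trees," arXiv:2609.26712, 2026.

[22] D. Janzing and P. Wocjan, "A simple PromiseBQP-complete matrix problem," *Theory Comput.*, vol. 3, pp. 61–79, 2007.

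[23] J. M. Cohen, "Cogrowth and amenability of discrete groups," *J. Funct. Anal.*, vol. 48, pp. 301–309, 1982.
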